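\documentclass[10pt,a4paper]{amsart}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\EE}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\mm}{\mathbf m}
\newcommand{\dd}{\mathfrak d}
\newcommand{\Tg}{T_{\mathrm{geom}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\curl}{curl}

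\title[Conservation Laws and Local Controllability]{Conservation Laws and Local Controllability for Quasilinear Transport Systems with Kalman Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider one-dimensional quasilinear hyperbolic systems $y_t+A(y)y_x=B(y)u$ near a constant state, with fewer controls than equations. The coefficients are analytic, $A$ is smoothly diagonalizable with nonzero speeds, and the Kalman rank condition holds at the constant state. The control acts on a set satisfying the bounded-gap condition, during a time longer than the travel time across the gaps. The linearized system then always has a low-frequency obstruction to controllability. We determine when this obstruction survives in the nonlinear system.

In the periodic setting, two small states can be joined if and only if every conservation law that the control does not affect has the same integral on both. No derivative is lost in H\"older spaces, and the optimal cost is found up to constants: a quantity that is conserved up to an error of order $r$, and no better, is displaced at a cost given by the $r$-th root of the displacement.

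On the real line, all small H\"older states can be joined, with no decay or low-frequency condition, if and only if there is no such conservation law. There the state is small in $L^\infty$ and the control is small in $L^2$ on unit intervals, and controllability persists under any smooth source term vanishing at the constant state. For constant $B$, the absence of these conservation laws is a generic property of $A$.
\end{abstract}

\maketitle

\section{Introduction}

When a hyperbolic system is controlled through only some of its equations, the other components have to be reached through the coupling. For a linear system with constant coefficients, the Kalman rank condition guarantees that the coupling reaches every characteristic family. It does not remove every obstruction, because a coupling through first-order terms has no effect at zero frequency. In this paper we ask what remains of this obstruction for a nonlinear system.

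We consider
\begin{equation}\label{eq:system}
\begin{cases}
y_t+A(y)y_x=B(y)u, & (t,x)\in(0,T)\times\R,\\
u(t,x)=0, & x\notin\OO,
\end{cases}
\end{equation}
near the constant state $y=0$. Here $A(y)\in\R^{N\times N}$ and $B(y)\in\R^{N\times m}$, with $1\le m<N$, and $\OO\subset\R$ is the control region. We write $A_0=A(0)$ and $B_0=B(0)$. Given two small states $y_0$ and $y_T$, we want to decide whether \eqref{eq:system} has a classical solution with $y(0)=y_0$ and $y(T)=y_T$, and at what cost.

\subsection{The low-frequency obstruction and its nonlinear counterpart}

The linearized system $y_t+A_0y_x=B_0u$ was studied by Simpore \cite{Simpore1}. Suppose that $A_0$ is diagonalizable with real nonzero speeds, that $(A_0,B_0)$ satisfies the Kalman condition, that $\OO$ has bounded gaps, and that $T$ exceeds the time $\Tg$ needed to cross them. It is proved there that exact controllability holds in a weighted space, whose squared norm carries the factor $|\xi|^{-2k}$ near $\xi=0$ on the $k$-th Kalman layer, and that these weights are optimal.

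The first of these losses comes from an identity. If $B_0^\top\ell=0$, then
\begin{equation}\label{eq:linear-law}
\partial_t(\ell\cdot y)+\partial_x(\ell\cdot A_0y)=0
\end{equation}
for every control. Hence $N-m$ mean values of a periodic solution are frozen, and no bounded solution joins $0$ to a constant outside $\Ran B_0$. In both settings the linear test fails for every system of the form \eqref{eq:system}.

A nonlinear term may destroy \eqref{eq:linear-law}, or it may only deform it. Both happen for the following perturbations of the wave equation, where $r\ge2$ is an integer:
\begin{equation}\label{eq:wave}
v_t-w_x=u,\qquad w_t-v_x+v^{r-1}w_x=0 .
\end{equation}
For $r=2$ the second equation can be written $(e^{-w})_t+(ve^{-w})_x=0$, so the obstruction survives. For $r\ge3$ there is no identity of this kind. Our results show that the system is then locally exactly controllable, and that in the periodic case it costs about $\varepsilon^{1/r}$ to go from $(0,0)$ to $(0,\varepsilon)$.

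\subsection{The conservation filtration and main contributions}

We call an identity $\eta(y)_t+\psi(y)_x=0$ an \emph{uncontrolled conservation law} if it holds whatever the control. The linear laws \eqref{eq:linear-law} can be sorted according to the order up to which they extend to the nonlinear system. This gives a filtration
\[
\ker B_0^\top=E_2\supset E_3\supset\dots\supset E_\infty ,
\]
where $E_\infty$ corresponds to the exact laws. Each $E_r$ with $r<\infty$ is computed by linear algebra from finitely many Taylor coefficients of $A$ and $B$.

Assume that the coefficients are analytic, that $A$ is smoothly diagonalizable with nonzero speeds, that the Kalman and bounded-gap conditions hold, and that $T>\Tg$. We prove the following.
\begin{itemize}
\item For a periodic control region, two small periodic states can be joined if and only if each uncontrolled conservation law has the same integral on both. The solution has the H\"older regularity of the data.

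\item In the same setting we give matching upper and lower bounds for the cost. A displacement $\Delta$ in a direction of $E_r\setminus E_{r+1}$ costs $|\Delta|^{1/r}$.

\item On the real line, the system is locally exactly controllable between bounded H\"older states, with no Kalman weights, if and only if $E_\infty=\{0\}$. It then remains controllable when any smooth source term vanishing at $0$ is added. For constant $B$, the condition $E_\infty=\{0\}$ is generic.
\end{itemize}

The word ``local'' has two meanings here. In the periodic case the solution is small in the same H\"older space as the data. On the line the solution is still classical, but smallness is measured in $L^\infty$ for the state and in $L^2$ on unit intervals for the control. In the presence of source terms one cannot require the gradient to be uniformly small; see Remark~\ref{rem:norms}.

The proofs rest on two facts. First, a conservation law that cannot be improved beyond order $r$ is violated at that order by a compactly supported trajectory of the linearized system. Second, the reflection $(t,x)\mapsto(-t,-x)$ preserves such trajectories and changes the sign of the violation. Every direction that is not exactly conserved can therefore be moved both ways.

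\subsection{Related work}

The linear theory of \cite{Simpore1} was extended in \cite{Simpore2} to localized observation of systems with Jordan blocks. For quasilinear systems, exact boundary controllability in the class of $C^1$ solutions was obtained by Li and Rao \cite{LiRao}, by a construction that exchanges the roles of $t$ and $x$; see also \cite{Li}. We use their construction to cross the gaps of $\OO$.

The closest nonlinear result is due to Alabau-Boussouira, Coron and Olive \cite{ACO}. They control a periodic $2\times2$ quasilinear system in diagonal form with one internal control, for $T>\Tg$. The coupling is a zero-order term that makes the linearized system controllable, and a Nash--Moser theorem of Gromov gives $C^1$ solutions for $C^6$ data. As in their paper and in \cite{CoronLissy}, we first act on all the equations and then remove the fictitious controls. In our case this removal is impossible at the linear level, because the relevant operator has a nontrivial cokernel. The main work is to decide when the nonlinear terms can compensate for it.

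When the linear test fails, the usual tools are Coron's return method \cite{Coron} and the power series expansion of Coron and Cr\'epeau \cite{CoronCrepeau}. Our periodic argument belongs to the second family, but it handles all orders at once and for a whole class of systems. Coron, Glass and Wang \cite{CGW} use the return method and Lie brackets of eigenvector fields to give sufficient conditions for boundary controllability when one speed vanishes. For general control systems, terms of even order can produce a drift of fixed sign \cite{BeauchardMarbach}. The reflection symmetry excludes this here, which makes a necessary and sufficient condition possible. Our cost estimate has the form of the ball--box theorem \cite{NSW}.

Several analytic ideas come from gluing constructions in general relativity. There one solves an underdetermined equation modulo a finite-dimensional cokernel, and then removes the remainder by adjusting parameters \cite{CorvinoSchoen}. Czimek and Rodnianski \cite{CzimekRodnianski} showed that the nonlinearity of the Einstein equations can overcome linear conserved charges. Mao, Oh and Tao \cite{MOT} did so with Bogovskii-type operators and with several bumps supported in cones, and Sections~\ref{sec:defects} and~\ref{sec:line} follow a related scheme. For the linear wave equation on a null hypersurface, Aretakis \cite{Aretakis} proved that conservation laws are the only obstruction to gluing.

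\subsection{Organization of the paper}

The filtration is defined in Section~\ref{sec:main}, which also contains the theorems and two examples. Section~\ref{sec:algebra} is the algebraic part of the proof. Section~\ref{sec:defects} reduces the control problem to finitely many equations on each control interval. These equations are solved in Section~\ref{sec:periodic} for periodic data and in Section~\ref{sec:line} on the line. Open questions are listed in Section~\ref{sec:conclusion}. Two appendices treat a linear solution operator and the Cauchy problem.

\section{Main results}\label{sec:main}

Throughout the paper, $A$ and $B$ are real analytic near $0$ and satisfy the following assumptions.
\begin{itemize}
\item[(H1)] There is a smooth invertible matrix $R(y)$ such that $R(y)^{-1}A(y)R(y)$ is real and diagonal, and $A_0$ is invertible.
\item[(H2)] $\rank B_0=m<N$, and $\rank(B_0,A_0B_0,\dots,A_0^KB_0)=N$ for some $K$, which we take minimal.
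\end{itemize}
Assumption (H1) holds in particular if the eigenvalues of $A_0$ are real, simple and nonzero.

The control region satisfies the bounded-gap condition of \cite{Simpore1}:
\begin{equation}\tag{BG}\label{eq:BG}
\OO=\bigcup_{j\in\mathbb Z}(a_j,b_j),\quad b_j<a_{j+1},\quad
\ell_\OO:=\inf_j(b_j-a_j)>0,\quad G_\OO:=\sup_j(a_{j+1}-b_j)<\infty .
\end{equation}
We include the case $\OO=\R$, with $G_\OO=0$ and $\ell_\OO=\infty$. Let $\lambda_*$ be the smallest modulus of an eigenvalue of $A_0$, and set $\Tg=G_\OO/\lambda_*$.

We fix a noninteger $\sigma>1$. The space $C^\sigma$ consists of the functions whose derivatives up to order $\lfloor\sigma\rfloor$ are bounded and uniformly H\"older continuous of exponent $\sigma-\lfloor\sigma\rfloor$. Its norm is written $\|\cdot\|_\sigma$.

\subsection{Uncontrolled conservation laws and their orders}

Let $r\ge2$ be an integer. A pair $(\eta,\psi)$ of real analytic functions vanishing at $0$ is an \emph{uncontrolled conservation law of order $r$}, or simply a \emph{law of order $r$}, if
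\begin{equation}\label{eq:law}
B^\top\nabla\eta=O(|y|^{r-1}),\qquad A^\top\nabla\eta-\nabla\psi=O(|y|^{r-1}).
\end{equation}
The law is \emph{exact}, or of order $\infty$, if both expressions vanish identically. Along a solution of \eqref{eq:system},
\begin{equation}\label{eq:balance}
\partial_t\eta(y)+\partial_x\psi(y)=O\bigl(|y|^{r-1}(|y_x|+|u|)\bigr),
\end{equation}
and the right-hand side is zero for an exact law. For $2\le r\le\infty$, set
\[
E_r:=\{\nabla\eta(0):\ (\eta,\psi)\text{ is a law of order }r\}.
\]
These spaces decrease with $r$, and $E_2=\ker B_0^\top$ has dimension $n:=N-m$. Lemma~\ref{lem:exact} shows that $E_r=E_\infty$ for large $r$, and that an exact law is determined by $\nabla\eta(0)$.

We choose laws $(\eta_a,\psi_a)$ of orders $r_a\in\{2,3,\dots,\infty\}$, $1\le a\le n$, such that
\begin{equation}\label{eq:adapted}
\{\nabla\eta_a(0):\ r_a\ge r\}\quad\text{is a basis of }E_r\quad\text{for every }r .
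\end{equation}
The laws with $r_a=\infty$ form a basis of the exact laws.

We also fix a small closed ball $\mathcal U$ centred at $0$, near which all these functions are defined. A \emph{trajectory} is a solution $(y,u)\in C^1\times C^0$ of \eqref{eq:system} on $[0,T]\times\R$ such that $y$ takes its values in $\mathcal U$. It \emph{joins} $y(0)$ to $y(T)$.

\subsection{Periodic and whole-line controllability}

For $1$-periodic states $y_0$ and $y_T$, define
\begin{equation}\label{eq:gauge}
\Delta_a:=\int_0^1\bigl(\eta_a(y_T)-\eta_a(y_0)\bigr)\,dx,\qquad
\dd:=\|y_0\|_\sigma+\|y_T\|_\sigma+\sum_{r_a<\infty}|\Delta_a|^{1/r_a}.
\end{equation}

\begin{theorem}\label{thm:periodic}
Assume \textup{(H1)} and \textup{(H2)}. Let $\OO$ be $1$-periodic and satisfy \eqref{eq:BG}, and let $T>\Tg$. There exist $\rho,C>0$ such that the following holds for all $1$-periodic $y_0,y_T\in C^\sigma$ with $\|y_0\|_\sigma+\|y_T\|_\sigma\le\rho$.

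A $1$-periodic trajectory joining $y_0$ to $y_T$ exists if and only if
\begin{equation}\label{eq:compatibility}
\Delta_a=0\qquad\text{whenever } r_a=\infty .
\end{equation}
In that case it can be chosen in $C^\sigma\times C^{\sigma-1}$, and
\begin{equation}\label{eq:cost}
C^{-1}\dd\ \le\ \inf\bigl(\|y\|_\sigma+\|u\|_{\sigma-1}\bigr)\ \le\ C\dd ,
\end{equation}
where the infimum is taken over all such trajectories.
\end{theorem}

In the second theorem, neither the control region nor the data need be periodic.

\begin{theorem}\label{thm:line}
Assume \textup{(H1)}, \textup{(H2)} and \eqref{eq:BG}, and let $T>\Tg$. The following properties are equivalent.
\begin{enumerate}
\item[(i)] There is no nonzero exact law, that is, $E_\infty=\{0\}$.
\item[(ii)] For every $\varepsilon>0$ there is $\rho>0$ such that any $y_0,y_T\in C^\sigma(\R)$ with $\|y_0\|_\sigma+\|y_T\|_\sigma\le\rho$ are joined by a trajectory $(y,u)\in C^\sigma\times C^{\sigma-1}$ with
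\begin{equation}\label{eq:small}
\|y\|_{L^\infty}+\sup_{x\in\R}\|u\|_{L^2((0,T)\times(x,x+1))}\le\varepsilon .
\end{equation}
\item[(iii)] For every smooth $S:\R^N\to\R^N$ with $S(0)=0$, property \textup{(ii)} holds for the system
\begin{equation}\label{eq:source}
y_t+A(y)y_x+S(y)=B(y)u .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:time}
The conclusion of Theorem~\ref{thm:periodic} is false for $T<\Tg$. Let $y_0=0$, and let $\varphi$ be smooth and periodic with mean zero. By the implicit function theorem, there is a constant $c_\varepsilon=O(\varepsilon^2)$ such that all the $\Delta_a$ vanish for $y_T=\varepsilon\varphi+c_\varepsilon$. If \eqref{eq:cost} held, a subsequence of $y/\varepsilon$ would converge in $C^1$ to a linear trajectory joining $0$ to $\varphi$. But some characteristic of the slowest family stays in a gap during $[0,T]$, and the corresponding component of $\varphi$ would have to vanish at its endpoint.
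\end{remark}

\begin{remark}\label{rem:norms}
Two comments explain the norms in Theorem~\ref{thm:line}.

First, the theorem has no analogue in $H^s(\R)$. If $y$, $y_x$ and $u$ are square integrable and $B_0^\top\ell=0$, then \eqref{eq:balance} with $r=2$ gives $f:=\ell\cdot(y_T-y_0)\in\partial_xL^2+L^1$. Thus $\int_{|\xi|\le\varepsilon}|\widehat f|^2\,d\xi=O(\varepsilon)$, which is not true for every $f\in H^s$.

Second, the gradient cannot be kept uniformly small in (iii). Take \eqref{eq:wave} with $r=3$, and add $v^2$ to the left-hand side of the second equation. A solution with $|w_x|\le1$ satisfies $w_t-v_x\le0$, so it cannot join $0$ to a constant state with $w>0$. When $S=0$, we do not know whether the trajectory in (ii) can always be taken small in $C^1$.
\end{remark}

\subsection{Two consequences}

The extreme cases of Theorem~\ref{thm:periodic} read as follows.

\begin{corollary}\label{cor:extreme}
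Assume the hypotheses of Theorem~\ref{thm:periodic}.
\begin{enumerate}
\item[(i)] All sufficiently small periodic states can be joined if and only if $E_\infty=\{0\}$. The cost is then at most $C(\|y_0\|_\sigma+\|y_T\|_\sigma)^{1/r}$, where $r=\max_a r_a$, and this exponent is optimal.
\item[(ii)] Suppose that $A$ is the Jacobian of a flux and that $B$ is constant. Then two small periodic states can be joined if and only if $\int_0^1(y_T-y_0)\,dx\in\Ran B$. The cost is comparable to $\|y_0\|_\sigma+\|y_T\|_\sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the necessity and the optimality in (i), take $y_0=0$ and $y_T$ constant. In (ii), every $\ell\in\ker B^\top$ gives an exact law with $\eta=\ell\cdot y$, so all the $r_a$ are infinite.
\end{proof}

\subsection{A wave system and an Euler illustration}

For \eqref{eq:wave}, the pair $(w,-v)$ is a law of order $r$. A law of order $r+1$ has a density of the form $\eta(w)+O(|y|^{r+1})$, and the existence of its flux requires
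\[
\eta''(w)+(r-1)v^{r-2}\eta'(w)=O(|y|^{r-1}).
\]
For $r\ge3$ this forces $\eta'(0)=0$. Hence $E_{r+1}=\{0\}$ and $r_1=r$.

Next, consider a polytropic gas with $\gamma>1$, in which matter is injected or withdrawn at the local velocity and temperature:
\[
\varrho_t+(\varrho v)_x=u,\qquad v_t+vv_x+\varrho^{-1}(\varrho\theta)_x=0,\qquad \theta_t+v\theta_x+(\gamma-1)\theta v_x=0 .
\]
Let $y$ be the deviation from a state $(\bar\varrho,\bar v,\bar\theta)$ with $\bar\varrho,\bar\theta>0$ and $\bar v^2\notin\{0,\gamma\bar\theta\}$. Then (H1) and (H2) hold with $K=2$. Up to an additive constant, $\eta_1=\theta^{1/(\gamma-1)}$ is the density of an exact law. The function $\eta_2=(v-\bar v)/\theta$ is the density of a law of order $3$, because
\[
\partial_t\eta_2+\partial_x\Bigl(v\eta_2+\log(\varrho\theta)-\frac{\gamma(v-\bar v)^2}{2\theta}\Bigr)=\frac{\gamma(v-\bar v)^2}{2\theta^2}\,\theta_x .
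\]

This order cannot be improved. Modulo $O(|y|^4)$, the density of a law of order $4$ is independent of $\varrho$. The compatibility conditions for the flux that involve $\varrho$ give $\nabla(\theta\eta_v)=O(|y|^2)$, so that $\eta=c\,\eta_2+G(\theta)+O(|y|^4)$. The remaining condition is
\[
\gamma c\,(v-\bar v)\theta^{-2}+(\gamma-1)(\theta G')'-G'=O(|y|^2),
\]
and it gives $c=0$. Thus $(r_1,r_2)=(\infty,3)$.

By Theorem~\ref{thm:periodic}, one localized control joins two periodic flows near the constant state exactly when they have the same value of $\int_0^1\theta^{1/(\gamma-1)}dx$. Changing the velocity of the uniform flow by $\varepsilon$, which the linearized system cannot do, costs about $|\varepsilon|^{1/3}$.

\section{Conservation laws: Kalman rigidity and production}\label{sec:algebra}

\subsection{Elimination of the control}

Choose an analytic matrix $P(y)\in\R^{n\times N}$ whose kernel is $\Ran B(y)$. Write $z=(t,x)$, $\partial_0=\partial_t$ and $\partial_1=\partial_x$, and set
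\[
M_0=P,\qquad M_1=PA,\qquad \EE(y):=M_0(y)y_t+M_1(y)y_x .
\]
A function $y$ is the state of a trajectory if and only if $\EE(y)=0$ everywhere and $y_t+A(y)y_x=0$ for $x\notin\OO$. The control is then
\begin{equation}\label{eq:control}
u=(B^\top B)^{-1}B^\top\bigl(y_t+A(y)y_x\bigr).
\end{equation}
The matrices $L_\alpha=M_\alpha(0)$, $\alpha=0,1$, are both onto. We set
\[
Lv:=L_0v_t+L_1v_x,\qquad L^\top q:=L_0^\top q_t+L_1^\top q_x .
\]

By Brunovsk\'y's theorem \cite{Brunovsky}, a pair satisfying (H2) becomes a direct sum of $m$ chains of integrators after a linear change of variables and a feedback $A_0\mapsto A_0+B_0F$. The lengths $k_i+1$ of the chains satisfy $\max_i k_i=K$. A feedback does not change $L$. After a linear change of $y$ and multiplication of $P$ by a constant matrix, we may therefore write $v=(v^i_j)$, with $1\le i\le m$ and $0\le j\le k_i$, and
\begin{equation}\label{eq:brunovsky}
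(Lv)^i_j=\partial_tv^i_j-\partial_xv^i_{j-1}\quad(1\le j\le k_i),\qquad
(L^\top q)^i_j=\partial_tq^i_j-\partial_xq^i_{j+1}\quad(0\le j\le k_i),
\end{equation}
with the convention $q^i_0=q^i_{k_i+1}=0$.

\begin{lemma}\label{lem:rigid}
Let $X\in\R^{n\times N}$. If $X^\top L_0$ and $X^\top L_1$ are both symmetric, or both antisymmetric, then $X=0$.
\end{lemma}

\begin{proof}
Let $H=X^\top L_0$. Then $HB_0=0$ and $X^\top L_1=HA_0$. In both cases $HA_0=A_0^\top H$. Hence $HA_0^kB_0=(A_0^\top)^kHB_0=0$ for every $k$, and (H2) gives $H=0$. Since $L_0$ is onto, $X=0$.
\end{proof}

\subsection{Multipliers and exact laws}

The \emph{multiplier} of a law $(\eta,\psi)$ of order $r$ is $p=(PP^\top)^{-1}P\nabla\eta$. Thus $P^\top p$ is the orthogonal projection of $\nabla\eta$ onto $\ker B^\top$. By \eqref{eq:law},
\[
\beta_0:=M_0^\top p-\nabla\eta=O(|y|^{r-1}),\qquad \beta_1:=M_1^\top p-\nabla\psi=O(|y|^{r-1}),
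\]
and both vanish for an exact law. In particular $\nabla\eta(0)=L_0^\top p(0)$. Every $C^1$ function $y$ satisfies
\begin{equation}\label{eq:identity}
p(y)\cdot\EE(y)=\partial_t\eta(y)+\partial_x\psi(y)+\sum_{\alpha=0,1}\beta_\alpha(y)\cdot\partial_\alpha y .
\end{equation}

For a vector field $\beta$ on $\R^N$, let $\curl\beta=D\beta-(D\beta)^\top$. Define
\[
\DD p:=\bigl(\curl(M_0^\top p),\,\curl(M_1^\top p)\bigr).
\]
The multiplier of a law of order $r$ satisfies $\DD p=O(|y|^{r-2})$. Conversely, let $p$ be analytic with this property, and set
\[
\eta(y)=\int_0^1(M_0^\top p)(\theta y)\cdot y\,d\theta,\qquad \psi(y)=\int_0^1(M_1^\top p)(\theta y)\cdot y\,d\theta .
\]
By Poincar\'e's homotopy formula, $(\eta,\psi)$ is a law of order $r$, and it is exact if $\DD p=0$. Therefore
\begin{equation}\label{eq:Er}
E_r=\{L_0^\top p(0):\ \DD p=O(|y|^{r-2})\},\qquad E_\infty=\{L_0^\top p(0):\ \DD p=0\}.
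\end{equation}

\begin{lemma}\label{lem:exact}
If $\DD p=O(|y|^{r-2})$ and $p(0)=0$, then $p=O(|y|^{r-1})$. An exact law with $\nabla\eta(0)=0$ is zero. Moreover, $E_\infty=\bigcap_{r<\infty}E_r$.
\end{lemma}

\begin{proof}
The part of $\DD p$ that contains derivatives of $p$ is $(M_\alpha^\top Dp-Dp^\top M_\alpha)_{\alpha=0,1}$. By Lemma~\ref{lem:rigid}, it is an injective linear function of $Dp$ for $y$ near $0$. Applying an analytic left inverse, we get
\[
Dp+\Gamma(y)p=O(|\DD p|),
\]
where $\Gamma(y):\R^n\to\R^{n\times N}$ is linear and depends analytically on $y$.

Given $p_0\in\R^n$, let $p_*(y)=\varphi(1)$, where
\[
\varphi'(\theta)+\bigl(\Gamma(\theta y)\varphi(\theta)\bigr)y=0,\qquad\varphi(0)=p_0 .
\]
The function $p_*$ is analytic. If $\DD p=O(|y|^{r-2})$ and $p(0)=p_0$, then $\theta\mapsto p(\theta y)$ solves the same equation with an error $O(|y|^{r-1})$. Gronwall's lemma gives
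\[
p-p_*=O(|y|^{r-1}).
\]
With $p_0=0$, this proves the first two assertions. It also gives $\DD p_*=O(|y|^{r-2})$. If $L_0^\top p_0$ belongs to every $E_r$, the analytic function $\DD p_*$ therefore vanishes to infinite order at $0$. Hence it is zero, and $L_0^\top p_0\in E_\infty$.
\end{proof}

\subsection{Production by compactly supported trajectories}

Let
\[
\mathcal Z:=\{v\in C_c^\infty(\R^2;\R^N):\ Lv=0\}.
\]
For a law of finite order $r$, let $\mathring\beta_\alpha$ be the homogeneous part of degree $r-1$ of $\beta_\alpha$. The \emph{production} of the law is
\[
J(v):=\sum_{\alpha=0,1}\iint\mathring\beta_\alpha(v)\cdot\partial_\alpha v\,dx\,dt,\qquad v\in\mathcal Z .
\]
It is homogeneous of degree $r$ in $v$ and depends linearly on the law. The next proposition is the key step. It shows that a production can vanish only because of a better law whose density depends on $y$ alone.

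\begin{proposition}\label{prop:production}
Let $(\eta,\psi)$ be a law of finite order $r$. Then $J$ vanishes on $\mathcal Z$ if and only if $\nabla\eta(0)\in E_{r+1}$.
\end{proposition}

\begin{proof}
Let $p$ be the multiplier and $\omega_\alpha=\curl\mathring\beta_\alpha$. Then $(\omega_0,\omega_1)$ is the part of degree $r-2$ of $\DD p$. By \eqref{eq:Er} and Lemma~\ref{lem:exact}, $\nabla\eta(0)\in E_{r+1}$ if and only if there is a homogeneous polynomial $\pi:\R^N\to\R^n$ of degree $r-1$ with $\DD(p-\pi)=O(|y|^{r-1})$, that is, with
\begin{equation}\label{eq:goal}
\omega_\alpha=\curl(L_\alpha^\top\pi),\qquad\alpha=0,1 .
\end{equation}
If \eqref{eq:goal} holds, the fields $\mathring\beta_\alpha-L_\alpha^\top\pi$ are gradients, and $J(v)=\iint\pi(v)\cdot Lv=0$ on $\mathcal Z$. We now assume that $J=0$ on $\mathcal Z$ and construct $\pi$.

\step{Step 1: First variation.}
For any $\phi\in C_c^\infty(\R^2;\R^m)$, the function
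\begin{equation}\label{eq:potential}
v^i_j=\partial_t^{k_i-j}\partial_x^j\phi_i
\end{equation}
belongs to $\mathcal Z$. The derivative of $J$ at $v$ in a direction $w$ is $-\iint w\cdot e$, where
\[
e:=\omega_0(v)v_t+\omega_1(v)v_x .
\]
Taking $w$ also of the form \eqref{eq:potential}, we obtain
\begin{equation}\label{eq:syzygy}
\sum_{j=0}^{k_i}\partial_t^{k_i-j}\partial_x^je^i_j=0,\qquad1\le i\le m .
\end{equation}
The derivatives of $\phi$ at a point are arbitrary. Hence \eqref{eq:syzygy} is an identity in the space $\mathcal A$ of polynomials without constant term in the variables $\partial^\gamma\phi_i$, on which $\partial_t$ and $\partial_x$ act as total derivatives.

\step{Step 2: Solving $e=L^\top q$ in $\mathcal A$.}
We use the Gel'fand--Dikii transform, as in \cite{BCO}. Polarize an element of $\mathcal A$ of degree $d$ and evaluate it on exponentials $e^{\zeta_1\cdot z},\dots,e^{\zeta_d\cdot z}$. This identifies the elements of degree $d$ with the polynomials in $\zeta_1,\dots,\zeta_d\in\R^2$ that take values in $(\R^m)^{\otimes d}$ and are invariant under simultaneous permutations of the variables and the factors. The operators $\partial_t$ and $\partial_x$ become multiplication by the two components of $\zeta_1+\dots+\zeta_d$, which are coprime and symmetric. Consequently, $\partial_t$ and $\partial_x$ are injective on $\mathcal A$, and
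\[
f\in\mathcal A,\quad\partial_tf\in\partial_x\mathcal A\quad\Longrightarrow\quad f\in\partial_x\mathcal A .
\]

Fix $i$ and drop it from the notation. If $k=0$, then \eqref{eq:syzygy} says that $e_0=0$. If $k\ge1$, it gives $\partial_t^ke_0\in\partial_x\mathcal A$, so that $e_0=-\partial_xq_1$ with $q_1\in\mathcal A$. After cancelling $\partial_x$, we see that $(e_1-\partial_tq_1,e_2,\dots,e_k)$ satisfies \eqref{eq:syzygy} with $k-1$ in place of $k$. By induction and \eqref{eq:brunovsky},
\begin{equation}\label{eq:eLq}
e=L^\top q\qquad\text{for some }q\in\mathcal A^n .
\end{equation}
The triangular form \eqref{eq:brunovsky} also shows that $L^\top$ is injective on $\mathcal A^n$.

\step{Step 3: The solution depends only on $v$.}
Give the variable $\partial^\gamma\phi_i$ the grade $|\gamma|-k_i$, and let grades add in products. The variables of grade $0$ are the components of $v$. The polynomial $e$ has grade $1$ and degree $r-1$, while $L^\top$ raises the grade by $1$ and preserves the degree. By injectivity, $q$ has grade $0$ and degree $r-1$.

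Suppose that $q$ contains a variable $\partial^\gamma\phi_i$ of negative grade. Choose one with $|\gamma|$ minimal, and let $q'\neq0$ be the partial derivative of $q$ with respect to it. By minimality, the same partial derivative of $\partial_\alpha q$ is $\partial_\alpha q'$. Since $e$ does not contain this variable, \eqref{eq:eLq} gives $L^\top q'=0$. But $q'$ has positive grade, so it has no constant term. Hence $q'=0$, a contradiction.

Thus $q$ contains no variable of negative grade. Having grade $0$, it contains none of positive grade either. Therefore $q=\pi(v)$, with $\pi$ homogeneous of degree $r-1$.

\step{Step 4: Conclusion.}
At a given point, \eqref{eq:potential} realizes every triple $(v,v_t,v_x)$ with $L_0v_t+L_1v_x=0$. By \eqref{eq:eLq}, the expression $\sum_\alpha(\omega_\alpha(v)-L_\alpha^\top D\pi(v))\partial_\alpha v$ vanishes on all these triples. Hence, for each $v\in\R^N$, there is $X\in\R^{n\times N}$ such that $\omega_\alpha-L_\alpha^\top D\pi=X^\top L_\alpha$ for $\alpha=0,1$. Then
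\[
\omega_\alpha-\curl(L_\alpha^\top\pi)=(X+D\pi)^\top L_\alpha .
\]
The left-hand sides are antisymmetric, so Lemma~\ref{lem:rigid} gives \eqref{eq:goal}.
\end{proof}

Let $p_a$, $\beta^a_\alpha$ and $J_a$ be the objects associated with the laws in \eqref{eq:adapted}. The vectors $p_a(0)$ form a basis of $\R^n$. Set $\mathcal I=\{a:\ r_a<\infty\}$.

\begin{corollary}\label{cor:family}
For every open disc $\mathbb D\subset\R^2$, there exist $\kappa>0$ and a smooth family $V_s\in\mathcal Z$, indexed by $s\in[-1,1]^{\mathcal I}$ and supported in $\mathbb D$, such that
\[
J_a(V_s)=\kappa s_a,\qquad a\in\mathcal I .
\]
\end{corollary}

\begin{proof}
The functionals $J_a$ are linearly independent on $\mathcal Z$. Indeed, by homogeneity it is enough to consider a relation $\sum_{r_a=r}c_aJ_a=0$. Proposition~\ref{prop:production} then gives $\sum_{r_a=r}c_a\nabla\eta_a(0)\in E_{r+1}$, and the $c_a$ vanish by \eqref{eq:adapted}. Writing $\mathbf J=(J_a)_{a\in\mathcal I}$, we can thus choose $v_b\in\mathcal Z$, $b\in\mathcal I$, such that the vectors $\mathbf J(v_b)$ form a basis of $\R^{\mathcal I}$.

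For every $\lambda\neq0$, \emph{of either sign}, the map $v\mapsto v((\cdot-z_0)/\lambda)$ preserves $\mathcal Z$ and multiplies $\mathbf J$ by $\lambda$. Moreover, $\mathbf J$ is additive on functions with disjoint supports. Choose distinct points $z_b,z_b'\in\mathbb D$ and a small $\lambda>0$. For $|\theta_b|\le\lambda/2$, the function
\[
V(z)=\sum_{b\in\mathcal I}\Bigl[v_b\Bigl(\frac{z-z_b}{\lambda+\theta_b}\Bigr)+v_b\Bigl(\frac{z-z_b'}{-\lambda}\Bigr)\Bigr]
\]
is supported in $\mathbb D$ and satisfies $\mathbf J(V)=\sum_b\theta_b\mathbf J(v_b)$. For small $\kappa$, we take for $\theta$ the solution of $\sum_b\theta_b\mathbf J(v_b)=\kappa s$.
\end{proof}

\begin{corollary}\label{cor:generic}
Fix $(A_0,B_0)$ satisfying \textup{(H2)}, and let $B=B_0$ be constant. Then $E_{n+3}=\{0\}$, unless the Taylor coefficients of $A$ of degrees $1,\dots,n+1$ lie in a proper algebraic set.
\end{corollary}

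\begin{proof}
Take $P$ constant. By \eqref{eq:Er} and Lemma~\ref{lem:exact}, $E_{n+3}=\{0\}$ if and only if no nonzero polynomial $p$ of degree at most $n+1$ satisfies $\DD p=O(|y|^{n+1})$. This is the injectivity of a matrix whose entries are affine in the given coefficients. It remains to find one example.

Assume that $k_1\ge1$, and choose $A$ so that
\[
\EE(y)_a=(Ly)_a+(y^1_0)^{a+1}\partial_xy^1_1,\qquad1\le a\le n .
\]
Let $p\neq0$ be a constant vector whose first nonzero entry has index $a$. The linear law with multiplier $p$ has order $a+2$. On the functions \eqref{eq:potential}, its production is a nonzero multiple of $\iint\varphi_t^{a+1}\varphi_{xx}$, where $\varphi=\partial_t^{k_1-1}\phi_1$. The Euler--Lagrange expression of this functional is
\[
\pm a(a+1)\,\partial_t^{k_1-1}\bigl[\varphi_t^{a-1}(\varphi_{tx}^2-\varphi_{tt}\varphi_{xx})\bigr],
\]
which is nonzero because $\partial_t$ is injective on $\mathcal A$. By Proposition~\ref{prop:production}, $L_0^\top p\notin E_{a+3}$. Hence $E_{n+3}=\{0\}$.
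\end{proof}

\section{Fictitious controls and finite-dimensional defects}\label{sec:defects}

To include the system \eqref{eq:source}, we fix a smooth $S$ with $S(0)=0$ and set
\[
\EE_\tau(y):=\EE(y)+\tau P(y)S(y).
\]
The systems \eqref{eq:system} and \eqref{eq:source} correspond to $\tau=0$ and $\tau=1$. For the latter, $S(y)$ is added inside the parentheses in \eqref{eq:control}. Other values of $\tau$ come from the scaling
\begin{equation}\label{eq:scaling}
\EE_{\lambda\tau}\bigl(y(\lambda\,\cdot)\bigr)=\lambda\,\EE_\tau(y)(\lambda\,\cdot).
\end{equation}
We call $\EE_\tau(y)$ the \emph{defect} of $y$. We first join the data by a function whose defect is supported in the control region. We then reduce this defect to a finite-dimensional one.

\subsection{Crossing the gaps}

By the \emph{free system} we mean $y_t+A(y)y_x+S(y)=0$, possibly with $S=0$. The following lemma is the construction of \cite{LiRao}, in which we keep a free parameter $h_j$ for each gap.

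\begin{lemma}\label{lem:glue}
Assume \eqref{eq:BG} and $T>\Tg$. There exist $\epsilon,d>0$, an increasing sequence $(x_j)_{j\in\mathbb Z}$, and open intervals $I_j\subset\OO\cap(x_{j-1},x_j)$ of length $d$ at mutual distance at least $d$, with the following property. Set $\Omega_j=(0,T)\times I_j$ and $F_j=[\epsilon,T-\epsilon]\times I_j'$, where $I_j'$ is the closed middle third of $I_j$.

Let $y_0,y_T\in C^\sigma(\R)$ and $h_j\in C_c^\infty((\frac T2-\epsilon,\frac T2+\epsilon);\R^N)$ be small in $C^\sigma$, uniformly in $j$. Then there is $Y\in C^\sigma([0,T]\times\R)$ that solves the free system outside $\bigcup_jF_j$ and satisfies $Y(0)=y_0$, $Y(T)=y_T$, and
\begin{equation}\label{eq:glue}
\begin{aligned}
\|Y\|_\sigma&\le C\bigl(\|y_0\|_\sigma+\|y_T\|_\sigma+\sup\nolimits_j\|h_j\|_\sigma\bigr),\\
\|Y(\cdot,x_j)-h_j\|_{L^\infty}&\le C\bigl(\|y_0\|_\sigma+\|y_T\|_\sigma\bigr).
\end{aligned}
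\end{equation}
The function $Y\in C^1$ depends continuously on $(h_j)$. If $\OO$ is $1$-periodic, we can arrange that $I_{j+j_*}=I_j+1$ and $x_{j+j_*}=x_j+1$ for some $j_*$. Then $Y$ is $1$-periodic whenever $y_0$ and $y_T$ are and $h_{j+j_*}=h_j$.
\end{lemma}

\begin{proof}
Choose $\lambda'<\lambda_*$, $d<\ell_\OO/3$ and $\epsilon>0$ such that $1/(2d)$ is an integer and
\[
R_0:=\tfrac12G_\OO+3d\le\lambda'\bigl(\tfrac T2-2\epsilon\bigr).
\]
Let $(I_j)$ list, in increasing order, the intervals $(2kd,(2k+1)d)$, $k\in\mathbb Z$, contained in $\OO$. The gap between $I_j$ and $I_{j+1}$ has length at most $G_\OO+4d$. Let $x_j$ be its midpoint. Then $[x_j-R_0,x_j+R_0]$ contains $I_j$ and $I_{j+1}$.

By Lemma~\ref{lem:cauchy}, the free system has solutions $Y^+$ and $Y^-$ on $[-3T,3T]\times\R$ with $Y^+(0)=y_0$ and $Y^-(T)=y_T$. Take $\chi\in C_c^\infty(-2T,T/2)$ equal to $1$ on $[-T,T/2-\epsilon]$. Since $A$ is invertible, the same lemma applies with $x$ as the evolution variable. Let $Y_j$ be the solution on $\{|x-x_j|\le R_0\}$ with
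\[
Y_j(t,x_j)=\chi(t)Y^+(t,x_j)+\chi(T-t)Y^-(t,x_j)+h_j(t).
\]
For small solutions, the characteristics satisfy $|dt/dx|\le1/\lambda'$. Finite speed of propagation and the choice of $R_0$ give $Y_j=Y^+$ for $0\le t\le\epsilon$, and $Y_j=Y^-$ for $T-\epsilon\le t\le T$.

Let $(\chi_j)$ be a partition of unity on $\R$ with uniformly bounded derivatives, such that $\chi_j$ rises from $0$ to $1$ inside $I_j'$ and returns to $0$ inside $I_{j+1}'$. Then $Y=\sum_j\chi_j(x)Y_j$ has all the stated properties.
\end{proof}

\subsection{Invisible polynomials and reduction of the defect}

Let $\PP$ be the space of polynomials $q:\R^2\to\R^n$ with $L^\top q=0$. The functions $L_0^\top q$ are the polynomial solutions of the linear adjoint system that $B_0^\top$ does not see. We use the following properties.
\begin{itemize}
\item Every $q\in\PP$ has degree less than $K$; see Lemma~\ref{lem:bogovskii}.
\item The space $\PP$ contains the constants, is invariant under translations, and is the sum of its homogeneous components.
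\item An element of $\PP$ that vanishes on a line $\{t=t_0\}$ or $\{x=x_0\}$ is zero. Indeed, $L_0^\top$ and $L_1^\top$ are injective, so all its derivatives vanish on that line.
\end{itemize}

For a compactly supported $f:\R^2\to\R^n$, define its \emph{moment} $\mm(f)\in\PP^*$ by
\[
\mm(f)(q):=\iint q\cdot f\,dx\,dt .
\]
Then $\mm(Lw)=0$ for every compactly supported $w$. For a compact set $F\subset\R^2$, we write $C^\sigma_F$ for the functions in $C^\sigma(\R^2)$ supported in $F$. If $F'$ is a finite union of closed squares, $\|y\|_{\sigma,F'}$ denotes the largest $C^\sigma$ norm of $y$ on one of them.

\begin{lemma}\label{lem:defect}
There is $\tau_0>0$ with the following property. Let $\Omega\subset\R^2$ be open and connected, let $F\subset\Omega$ be compact, and let $\mathbb D\subset\Omega$ be an open disc. Then there exist $\rho_1,C>0$, a finite union of closed squares $F'\subset\Omega$, and a linear map $g:\PP^*\to C_c^\infty(\mathbb D;\R^n)$ with $\mm(g[c])=c$, such that the following holds.

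Let $|\tau|\le\tau_0$, $y\in C^\sigma_{\mathrm{loc}}(\Omega;\mathcal U)$ and $f\in C^{\sigma-1}_F$, with $\|y\|_{\sigma,F'}+\|f\|_{\sigma-1}\le\rho_1$. Then there are $w\in C^\sigma_{F'}$ and $c\in\PP^*$ with
\begin{gather}
\EE_\tau(y+w)=\EE_\tau(y)-f+g[c],\qquad \|w\|_\sigma+|c|\le C\|f\|_{\sigma-1},\label{eq:defect}\\
|c-\mm(f)|\le C\bigl(\|y\|_{\sigma,F'}+\|f\|_{\sigma-1}+|\tau|\bigr)\|f\|_{\sigma-1}.\label{eq:moment}
\end{gather}
For fixed $\tau$, the map $(y,f)\mapsto(w,c)$ is continuous for the uniform norms.
\end{lemma}

\begin{proof}
We first work in $Q=[-1,1]^2$, with $f\in C^{\sigma-1}_Q$. Let $\mathcal G$ and $g$ be given by Lemma~\ref{lem:bogovskii}, and set
\[
\mathcal N(w)=\EE_\tau(y+w)-\EE_\tau(y)-Lw .
\]
This map sends $C^\sigma_Q$ into $C^{\sigma-1}_Q$ and vanishes at $0$. On a small ball of radius $\rho_2$, its Lipschitz constant is at most $C(\|y\|_{\sigma,Q}+\rho_2+|\tau|)$. If $\rho_2$, $\tau_0$, $y$ and $f$ are small, then
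\[
w\longmapsto-\mathcal G\bigl(f+\mathcal N(w)\bigr)
\]
is a contraction of this ball. Its fixed point satisfies \eqref{eq:defect} with $c=\mm(f+\mathcal N(w))$. For noninteger $\sigma'\in(1,\sigma)$, the ball is compact in $C^{\sigma'}$ and $\mathcal G$ is continuous from $C_Q^{\sigma'-1}$ to $C_Q^{\sigma'}$. Continuity in $(y,f)$ thus follows from the uniqueness of the fixed point.

By \eqref{eq:scaling}, the same statement holds, with the same $\tau_0$, in any square of half-side $h\le1$. The new defect is supported in the concentric disc of radius $h/4$. It therefore lies in every square of half-side $h$ whose centre is at distance at most $h/2$.

In the general case, $F$ and the centre of $\mathbb D$ lie in a path-connected compact subset of $\Omega$. For small $h$, we can thus cover $F$ by the interiors of finitely many squares of half-side $h$, and join each of them to the square centred at the centre of $\mathbb D$ by a finite chain of such squares in $\Omega$, with steps at most $h/2$. Split $f$ by a partition of unity. Move the pieces along their chains one after another, replacing $y$ by $y+w$ at each step. This gives \eqref{eq:defect} after a fixed number of steps. Since $\PP$ is invariant under translations and dilations, the last map $g$ can be reparametrized so that $\mm(g[c])=c$.

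Finally, applying $\mm$ to \eqref{eq:defect} gives $c-\mm(f)=\mm(\mathcal N(w))$, and \eqref{eq:moment} follows.
\end{proof}

The remaining equations $c=0$ will be solved with Brouwer's theorem in the following form: a continuous map $\Psi$ from the closed unit ball of a finite-dimensional normed space into that space has a zero if $|\Psi(\xi)-\xi|\le1$ on the ball.

\section{Periodic controllability and the optimal cost}\label{sec:periodic}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Integrate \eqref{eq:balance} over $(0,T)\times(0,1)$. For every periodic trajectory, this gives \eqref{eq:compatibility} and
\[
|\Delta_a|\le C\bigl(\|y\|_\sigma+\|u\|_{\sigma-1}\bigr)^{r_a},\qquad a\in\mathcal I .
\]
The lower bound in \eqref{eq:cost} follows.

We now assume \eqref{eq:compatibility} and $\dd>0$, and construct a trajectory. We use Section~\ref{sec:defects} with $S=0$ and $\tau=0$. The waves $h_j$ will cancel all but $n$ components of the defect, and the conservation laws will handle the rest.

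\step{Step 1: Moments carried across the gaps.}
For $h=(h_1,\dots,h_{j_*})$ as in Lemma~\ref{lem:glue}, with $h_0=h_{j_*}$, define $\Phi h\in(\PP^*)^{j_*}$ by
\[
(\Phi h)_j(q)=\int_0^T\bigl(q(t,x_j)\cdot L_1h_j(t)-q(t,x_{j-1})\cdot L_1h_{j-1}(t)\bigr)\,dt .
\]
We claim that the range of the linear map $\Phi$ is
\[
\mathcal C:=\Bigl\{c\in(\PP^*)^{j_*}:\ \sum\nolimits_jc_j(q)=0\text{ for every constant }q\Bigr\}.
\]
The range is clearly contained in $\mathcal C$. Let $(q_j)\in\PP^{j_*}$ annihilate the range, and set $q_{j_*+1}(t,x)=q_1(t,x-1)$. Since $L_1$ is onto, $q_j-q_{j+1}$ vanishes on a segment of the line $x=x_j$, hence on that line, hence everywhere. So all the $q_j$ are equal to one polynomial $q$, which is periodic in $x$. Then $q_x=0$, and $L^\top q=0$ shows that $q$ is constant. This proves the claim.

Fix a finite-dimensional normed space $H$ of such $h$ on which $\Phi$ is an isomorphism onto $\mathcal C$. Fix also a linear projection $\Pi$ of $(\PP^*)^{j_*}$ onto $\mathcal C$.

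\step{Step 2: A family of approximate trajectories.}
Let $V_s$ be given by Corollary~\ref{cor:family} for a disc whose closure lies in $\Omega_1$, and extend it periodically in $x$. Let $\nu\in(0,1)$ be a small constant, to be fixed below, and set
\[
\delta:=\nu^{-2}\dd .
\]
Once $\nu$ is fixed, we choose $\rho$ so small that $\delta\le\nu^2$. The constants below do not depend on $\nu$, $\delta$ or the data.

For $h\in H$ with $|h|\le\nu\delta$, let $Y$ be given by Lemma~\ref{lem:glue}. Then $\|Y\|_\sigma\le C\nu\delta$. Since $LV_s=0$,
\[
\|\EE(Y+\delta V_s)\|_{\sigma-1}\le C(\nu\delta+\delta^2)\le C\nu\delta .
\]
This defect is supported in fixed compact subsets of the $\Omega_j$. Apply Lemma~\ref{lem:defect} in each of $\Omega_1,\dots,\Omega_{j_*}$, with $f$ equal to the defect, and extend the corrections periodically. We obtain a periodic function $y$, equal to $Y$ outside compact subsets of the $\Omega_j$, such that
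\begin{equation}\label{eq:family}
\EE(y)=g_j[c_j]\ \text{ in }\Omega_j\quad(1\le j\le j_*),\qquad\|y-\delta V_s\|_\sigma\le C\nu\delta .
\end{equation}
Both $y\in C^1$ and $c=(c_j)$ depend continuously on $(h,s)$. It remains to find $(h,s)$ such that $c=0$.

\step{Step 3: Two expansions.}
Let $q\in\PP$. Then
\[
q\cdot\EE(y)=\partial_t(q\cdot L_0y)+\partial_x(q\cdot L_1y)+O(\delta^2).
\]
Integrate over $(0,T)\times(x_{j-1},x_j)$, on whose boundary $y=Y$. By \eqref{eq:glue},
\begin{equation}\label{eq:exp1}
c=\Phi h+O(\dd+\delta^2)=\Phi h+O(\nu^2\delta).
\end{equation}

Next, set
\[
e_a:=\int_0^T\!\!\int_0^1p_a(y)\cdot\EE(y)\,dx\,dt,\qquad1\le a\le n .
\]
By \eqref{eq:identity}, $e_a=\Delta_a+\sum_\alpha\iint\beta^a_\alpha(y)\cdot\partial_\alpha y$. If $r_a=\infty$, then $e_a=0$ by \eqref{eq:compatibility}. If $a\in\mathcal I$, then $|\Delta_a|\le(\nu^2\delta)^{r_a}$, and $y=\delta(V_s+O(\nu))$ in $C^1$ by \eqref{eq:family}. Hence
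\begin{equation}\label{eq:exp2}
e_a=\delta^{r_a}\bigl(J_a(V_s)+O(\nu)\bigr)=\delta^{r_a}\bigl(\kappa s_a+O(\nu)\bigr),\qquad a\in\mathcal I .
\end{equation}

\step{Step 4: Cancellation of the defect.}
By \eqref{eq:exp1} and \eqref{eq:exp2}, the continuous map
\[
\Bigl(\frac h{\nu\delta},\,s\Bigr)\longmapsto\Bigl(\frac{(\Phi|_H)^{-1}\Pi c}{\nu\delta},\ \Bigl(\frac{e_a}{\kappa\delta^{r_a}}\Bigr)_{a\in\mathcal I}\Bigr)
\]
differs from the identity by $O(\nu)$ on the product of the unit balls. For small $\nu$ it has a zero. At this zero, $\Pi c=0$, and $e_a=0$ for all $1\le a\le n$.

The linear map $c\mapsto\bigl(\sum_jc_j(p_a(0))\bigr)_{1\le a\le n}$ has kernel $\mathcal C$, so it is injective on $\ker\Pi$. On the other hand, \eqref{eq:family} gives
\[
0=e_a=\sum_j\iint p_a(y)\cdot g_j[c_j]=\sum_jc_j\bigl(p_a(0)\bigr)+O(\delta|c|).
\]
Therefore $|c|\le C\delta|c|$, and $c=0$ if $\nu$ is small.

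Thus $\EE(y)=0$ everywhere, and $y$ solves the free system for $x\notin\OO$. With the control \eqref{eq:control}, it joins $y_0$ to $y_T$, and
\[
\|y\|_\sigma+\|u\|_{\sigma-1}\le C\delta=C\nu^{-2}\dd .\qedhere
\]
\end{proof}

\section{Controllability on the line: concentration and point sources}\label{sec:line}

Without periodicity, we cancel the whole defect inside each rectangle $\Omega_j$. The profiles $V_s$ give access to the moments against constants, but they also create moments of higher degree that we cannot prescribe. These decrease faster when the profile is concentrated. A concentrated profile therefore acts as a point source of adjustable strength, and $K$ such sources generate all of $\PP^*$.

In the next two subsections we assume that $E_\infty=\{0\}$, so that $\mathcal I=\{1,\dots,n\}$.

\subsection{Construction of a point source}

\begin{lemma}\label{lem:source}
There exist $\delta_0,\kappa>0$ and a linear map $g:\PP^*\to C_c^\infty((2,4)\times(-1,1);\R^n)$, with $\mm(g[c])=c$, such that the following holds. Let $k\in\mathbb N$, $\delta$ and $\tau$ satisfy
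\[
|\tau|\le2^{-k}\le\delta\le\delta_0 .
\]
Then there are $Z_s\in C^\sigma(\R^2)$, $b(s)\in\PP^*$ and $\mu(s)\in\R^n$, continuous in $s\in[-1,1]^n$ for the uniform norms, with these properties.
\begin{enumerate}
\item[(a)] $Z_s$ is supported in $\{0<t<4,\ |x|<\min(t,1)\}$, and $\EE_\tau(Z_s)=2^{-k}g[b(s)]$.
\item[(b)] $\|Z_s\|_{L^\infty}+\|\nabla Z_s\|_{L^2}\le C\delta$ and $\|Z_s\|_\sigma\le C2^{k\sigma}$. For each $t_0>0$, the $C^\sigma$ norm of $Z_s$ on $\{t\ge t_0\}$ is at most $C(t_0)2^{-k}$.
\item[(c)] For $q\in\PP$ and $1\le a\le n$,
\[
b(s)(q)=\mu(s)\cdot q(0)+O(k2^{-k})|q|,\qquad
p_a(0)\cdot\mu(s)=\delta^{r_a}\bigl(\kappa s_a+O(\delta)\bigr)+O(2^{-k}).
\]
\end{enumerate}
The constants are independent of $k$, $\delta$, $\tau$ and $s$.
\end{lemma}

\begin{proof}
Let $\Sigma=(1,4)\times(-1,1)$, and let $\mathbb D$ be the disc of radius $1/2$ centred at $(3,0)$. We use Lemma~\ref{lem:defect} with $\Omega=\Sigma$, this disc, and $F=\frac12\overline{\mathbb D}$; this defines $g$. Let $V_s$ and $\kappa$ be given by Corollary~\ref{cor:family} for the disc $\frac12\mathbb D$. For $0\le j\le k$, set $\tau_j=2^{j-k}\tau$. Then $|\tau_j|\le2^{-j}$ and $\sum_j|\tau_j|\le2\delta$.

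\step{Step 1: Iteration.}
Since $\|\EE_{2^{-k}\tau}(\delta V_s)\|_{\sigma-1}\le C\delta^2$, Lemma~\ref{lem:defect} gives $Z^0=\delta V_s+w_0$ with
\[
\EE_{2^{-k}\tau}(Z^0)=g[c_0],\qquad\|w_0\|_\sigma+|c_0|\le C\delta^2 .
\]
Suppose that $j<k$, that $\EE_{\tau_j}(Z^j)=g[c_j]$, and that $Z^j=w_j$ on $\{t\ge2\}$, with $w_j$ supported in $\Sigma$. Then $Z^j(2\,\cdot)=w_j(2\,\cdot)$ on $\Sigma$. By \eqref{eq:scaling},
\[
f:=\EE_{\tau_{j+1}}\bigl(Z^j(2\,\cdot)\bigr)=2g[c_j](2\,\cdot)
\]
is supported in $F$. Its moment is $\frac12\mathsf Tc_j$, where $(\mathsf Tc)(q)=c(q(\cdot/2))$. As long as $w_j$ and $c_j$ are small, Lemma~\ref{lem:defect} gives $Z^{j+1}=Z^j(2\,\cdot)+w_{j+1}$ with the same properties, and
\begin{equation}\label{eq:recursion}
\|w_{j+1}\|_\sigma\le C|c_j|,\qquad
\bigl|c_{j+1}-\tfrac12\mathsf Tc_j\bigr|\le C\epsilon_j|c_j|,\qquad\epsilon_j:=\|w_j\|_\sigma+|c_j|+|\tau_j| .
\end{equation}

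\step{Step 2: Decay.}
On the dual of the homogeneous component of degree $l$ of $\PP$, the operator $\mathsf T$ is multiplication by $2^{-l}$. We use a Euclidean norm for which these components are orthogonal, so that $\|\mathsf T\|\le1$.

For small $\delta_0$, induction on \eqref{eq:recursion} gives $|c_{j+1}|\le\frac34|c_j|$. The iteration therefore continues up to $j=k$, and $\sum_j\epsilon_j\le C\delta$. Using \eqref{eq:recursion} again, we get $|c_j|\le2^{-j}|c_0|\prod_{i<j}(1+C\epsilon_i)$. Hence
\begin{equation}\label{eq:decay}
\|w_j\|_\sigma+|c_j|\le C2^{-j}\delta^2 .
\end{equation}

The sequence $b_j=2^jc_j$ satisfies $b_{j+1}=\mathsf Tb_j+O(2^{-j})$. So the components of $b_k$ of positive degree are $O(k2^{-k})$. Set $Z_s=Z^k$ and $b(s)=b_k$, and let $\mu(s)$ represent the restriction of $b_k$ to the constants. This gives the equation in (a) and the first formula in (c).

\step{Step 3: The strength of the source.}
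Consider
\[
W(z):=Z_s(2^{-k}z)=\delta V_s(z)+\sum_{j=0}^kw_j(2^{-j}z).
\]
The term of index $j$ is supported in $2^j\Sigma$. This gives the support in (a). With $\langle z\rangle=1+|z|$, estimate \eqref{eq:decay} gives
\begin{equation}\label{eq:tail}
|W-\delta V_s|\le C\delta^2\langle z\rangle^{-1},\qquad|\nabla(W-\delta V_s)|\le C\delta^2\langle z\rangle^{-2}.
\end{equation}
The first bound in (b) follows, since both norms are invariant under dilations of the plane. The other two follow from \eqref{eq:decay}, because on $\{t\ge t_0\}$ the function $Z_s$ involves only the terms with $2^{k-j}t_0<4$. We also get $\|Z_s\|_{L^1}=4^{-k}\|W\|_{L^1}\le C2^{-k}$.

Now integrate \eqref{eq:identity} over $\R^2$ with $y=Z_s$, and change variables:
\[
2^k\iint p_a(Z_s)\cdot\EE(Z_s)=\sum_\alpha\iint\beta^a_\alpha(W)\cdot\partial_\alpha W .
\]
By \eqref{eq:tail}, the integrand on the right differs from that of $\delta^{r_a}J_a(V_s)$ by $O(\delta^{r_a+1}\langle z\rangle^{-r_a-1})$. This is integrable because $r_a\ge2$. The right-hand side thus equals $\delta^{r_a}(\kappa s_a+O(\delta))$.

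On the left, $2^k\EE(Z_s)=g[b(s)]-2^k\tau P(Z_s)S(Z_s)$. The last term is $O(2^{-k})$ in $L^1$, and $Z_s=O(2^{-k})$ on $\mathbb D$. The left-hand side thus equals $p_a(0)\cdot\mu(s)+O(2^{-k})$. This completes the proof of (c).
\end{proof}

\subsection{Removal of a small defect}

Set $\Omega_*=(-1,5)\times(0,3K+3)$, and fix a closed disc $F_*\subset\Omega_*$.

\begin{proposition}\label{prop:removal}
For every $\varepsilon>0$ there is $k\in\mathbb N$, which may be taken arbitrarily large, with the following property. Let $|\tau|\le2^{-k}$, and let $Y\in C^\sigma(\Omega_*)$ satisfy $\|Y\|_\sigma\le4^{-k}$, with $\EE_\tau(Y)$ supported in $F_*$. Then there is $y$, equal to $Y$ outside a compact subset of $\Omega_*$, such that
\[
\EE_\tau(y)=0,\qquad\|y-Y\|_{L^\infty}+\|\nabla(y-Y)\|_{L^2}\le\varepsilon,\qquad\|y-Y\|_\sigma\le C2^{k\sigma}.
\]
\end{proposition}

\begin{proof}
Let $z_l=(0,3l)$ for $1\le l\le K$. Fix a smooth function $\chi$ that vanishes near these points and equals $1$ outside the discs of radius $1/2$ around them. For $\mathbf s=(s^1,\dots,s^K)\in[-1,1]^{nK}$, set
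\[
y':=\chi Y+\sum_{l=1}^KZ_{s^l}(\cdot-z_l).
\]
The terms of the sum have disjoint supports.

The defect $f=\EE_\tau(y')$ is supported in a fixed compact subset of the connected open set $\Omega'=\Omega_*\setminus\{z_1,\dots,z_K\}$. By Lemma~\ref{lem:source}, $y'$ is $O(2^{-k})$ in $C^\sigma$ on each compact subset of $\Omega'$, and
\[
f=2^{-k}\sum_lg[b(s^l)](\cdot-z_l)+O(4^{-k})\qquad\text{in }C^{\sigma-1}.
\]
For large $k$, we can therefore apply Lemma~\ref{lem:defect} in $\Omega'$. We obtain $y=y'+w$ with $\|w\|_\sigma\le C2^{-k}$ and $\EE_\tau(y)=g'[c]$, where $g'$ is the map given by that lemma and $c$ is continuous in $\mathbf s$. By \eqref{eq:moment} and Lemma~\ref{lem:source}(c),
\[
2^kc(q)=\sum_l\mu(s^l)\cdot q(z_l)+O(k2^{-k})|q|,\qquad q\in\PP .
\]

An element of $\PP$ that vanishes at $z_1,\dots,z_K$ vanishes on the line $t=0$, since its degree is less than $K$. It is therefore zero. By duality, every element of $\PP^*$ has the form $q\mapsto\sum_l\mu_l\cdot q(z_l)$, with coefficients that can be chosen linearly. Hence
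\[
2^kc(q)=\sum_l\bigl(\mu(s^l)+\vartheta_l(\mathbf s)\bigr)\cdot q(z_l),
\]
where the $\vartheta_l$ are continuous and $O(k2^{-k})$.

Consider the map $\Psi$ on $[-1,1]^{nK}$ with components
\[
\Psi_{l,a}(\mathbf s)=\frac{p_a(0)\cdot\bigl(\mu(s^l)+\vartheta_l(\mathbf s)\bigr)}{\kappa\delta^{r_a}}=s^l_a+O(\delta)+O(k2^{-k}\delta^{-r_a}).
\]
Choose first $\delta$ small and then $k$ large. By Brouwer's theorem, $\Psi$ has a zero. Since the $p_a(0)$ form a basis, $c=0$ at this zero. The bounds on $y-Y$ follow from Lemma~\ref{lem:source}(b), provided $\delta$ was also chosen small compared with $\varepsilon$.
\end{proof}

\subsection{Recombination}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Clearly (iii) implies (ii).

Assume (ii), and let $(\eta,\psi)$ be an exact law. Join $y_0=0$ to a small constant state $y_T$. Integrating $\eta(y)_t+\psi(y)_x=0$ over $(0,T)\times(-X,X)$ gives
\[
2X|\eta(y_T)|\le2T\max_{\mathcal U}|\psi| .
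\]
Letting $X\to\infty$, we get $\eta(y_T)=0$. Thus $\eta$ vanishes near $0$, which proves (i).

Assume (i). Fix $S$ and $\varepsilon'>0$. Let $k$ be given by Proposition~\ref{prop:removal} for $\varepsilon'$, large enough that Lemma~\ref{lem:defect} applies whenever $|\tau|\le2^{-k}$. Let $Y$ be given by Lemma~\ref{lem:glue} with all $h_j=0$, and let $\hat z_j$ be the centre of $\Omega_j$. Choose $\tau\in(0,2^{-k}]$ so small that the rectangle
\[
\widetilde\Omega=\tau^{-1}(\Omega_j-\hat z_j),
\]
which does not depend on $j$, contains the closure of $\Omega_*$.

By \eqref{eq:scaling}, the defect $\EE_\tau(Y(\hat z_j+\tau\,\cdot))$ is supported in a compact subset of $\widetilde\Omega$ that does not depend on $j$. Lemma~\ref{lem:defect} moves it into $F_*$. The corrected function has $C^\sigma$ norm at most $C_\tau\rho$, which is less than $4^{-k}$ if $\rho$ is small. Proposition~\ref{prop:removal} then removes the defect.

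We do this for every $j$ and return to the original variables. The corrections are compactly supported in the separated rectangles $\Omega_j$ and are uniformly bounded in $C^\sigma$. We obtain $y\in C^\sigma([0,T]\times\R)$ that joins $y_0$ to $y_T$, satisfies $\EE_1(y)=0$, and solves the free system for $x\notin\OO$. It is thus the state of a trajectory of \eqref{eq:source}, with $u\in C^{\sigma-1}$ and $|u|\le C(|y|+|\nabla y|)$.

By invariance under dilations,
\[
\|y\|_{L^\infty}+\sup_j\|\nabla y\|_{L^2(\Omega_j)}\le2\varepsilon'+C_\tau\rho .
\]
A unit interval meets a bounded number of the $I_j$. Choosing first $\varepsilon'$ and then $\rho$ small gives \eqref{eq:small}.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

For the systems considered here, the Kalman condition leaves a finite-dimensional obstruction on each control interval. The conservation filtration decides whether the nonlinear system can overcome it. In the periodic case, the exact laws describe the reachable set near the constant state, and the finite orders give the cost. On the line, the low-frequency obstruction disappears for bounded data exactly when there is no exact law.

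Several questions remain open. When $E_\infty\neq\{0\}$, we have not described the reachable set on the line. One expects conditions on primitives of the conserved densities, in the spirit of the weights of \cite{Simpore1}. The possibility of keeping the gradient small in Theorem~\ref{thm:line}(ii) was raised in Remark~\ref{rem:norms}. We have also assumed the Kalman condition at the reference state. If it holds only at nearby states, one first needs a trajectory that visits them and returns. Finally, the reflection argument does not depend on the dimension, but the normal form \eqref{eq:brunovsky} and the crossing of the gaps do.

\appendix

\section{A solution operator that preserves supports}

The construction below iterates the Bogovskii operator. Operators of the same type are used in \cite{MOT}.

\begin{lemma}\label{lem:bogovskii}
The elements of $\PP$ have degree less than $K$. Let $Q=[-1,1]^2$. There exist a linear map $g:\PP^*\to C_c^\infty(\{|z|<1/4\};\R^n)$ with $\mm(g[c])=c$, and a linear operator $\mathcal G$, bounded from $C^{\sigma'-1}_Q$ to $C^{\sigma'}_Q$ for every noninteger $\sigma'>1$, such that
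\[
L\mathcal Gf=f-g[\mm(f)] .
\]
\end{lemma}

\begin{proof}
Consider one chain in \eqref{eq:brunovsky}, with $k=k_i$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the corresponding basis vectors of $\R^n$, and set $\mathbf e_0=\mathbf e_{k+1}=0$. The columns of the symbol of $L$ are $\zeta_0\mathbf e_j-\zeta_1\mathbf e_{j+1}$, for $0\le j\le k$. The $\R[\zeta]$-module they generate contains $\zeta_1^j\mathbf e_j$ and $\zeta_0^{k+1-j}\mathbf e_j$. It therefore contains $\zeta^\gamma\mathbf e_j$ whenever $|\gamma|\ge k$.

Hence, for $|\gamma|=K$, there is a constant-coefficient operator $\mathcal R_\gamma$ of order $K-1$ with $L\mathcal R_\gamma=\partial^\gamma I_n$. By transposition, $\partial^\gamma q=0$ for $q\in\PP$. The map $g$ exists because $\PP$ is finite-dimensional and a polynomial that vanishes on a disc is zero.

Fix $\chi\in C_c^\infty(\{|z|<1/4\})$ with integral $1$. By \cite[Section~3]{CM}, the components $\mathcal B_0,\mathcal B_1$ of the Bogovskii operator are pseudodifferential operators of order $-1$. They preserve the property of being supported in $Q$, and
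\[
f=\chi\iint f+\partial_t\mathcal B_0f+\partial_x\mathcal B_1f .
\]
In particular they gain one derivative in H\"older spaces of noninteger order. Iterating this identity $K$ times, we get
\[
f=\mathsf Pf+\sum_{|\gamma|=K}\partial^\gamma\mathcal B^\gamma f .
\]
Here $\mathcal B^\gamma$ gains $K$ derivatives and preserves supports in $Q$, and $\mathsf P$ takes its values in the finite-dimensional space $\mathcal F=\sum_{|\gamma|<K}\R^n\,\partial^\gamma\chi$. The operator $\mathcal G_0=\sum_{|\gamma|=K}\mathcal R_\gamma\mathcal B^\gamma$ gains one derivative and satisfies $L\mathcal G_0=I-\mathsf P$.

The functions $f$ and $\mathsf Pf$ have the same integrals against polynomials of degree less than $K$, and integration identifies these polynomials with the dual of $\mathcal F$. Such a polynomial annihilates $\mathsf PL(C_Q^\infty)$ if and only if it belongs to $\PP$. Hence
\[
\mathsf PL(C^\infty_Q)=\mathcal F\cap\ker\mm .
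\]
Since $\mathsf PLv=L(v-\mathcal G_0Lv)$, there is a linear map $\mathcal G_1:\mathcal F\cap\ker\mm\to C^\infty_Q$ with $L\mathcal G_1=I$. We take
\[
\mathcal Gf=(\mathcal G_0+\mathcal G_1\mathsf P)\bigl(f-g[\mm(f)]\bigr).\qedhere
\]
\end{proof}

\section{The free Cauchy problem in H\"older spaces}

\begin{lemma}\label{lem:cauchy}
Assume \textup{(H1)}, let $S$ be smooth with $S(0)=0$, and let $T'>0$. If $\|y_0\|_\sigma$ is small, the free system has a unique solution $y\in C^\sigma([-T',T']\times\R)$ with $y(0)=y_0$, and $\|y\|_\sigma\le C\|y_0\|_\sigma$. For such data, $y$ depends continuously on $y_0$ in $C^1$. Its value at $(t,x)$ depends only on $y_0$ on $[x-\Lambda|t|,x+\Lambda|t|]$, where $\Lambda$ is any bound for the speeds on a ball containing the values of the solutions. The same statements hold with the roles of $t$ and $x$ exchanged.
\end{lemma}

\begin{proof}
In $C^k$ with $k\ge1$ an integer, existence for small data, the linear bound, uniqueness in domains of determinacy and Lipschitz dependence in the uniform norm are classical; see \cite{LiYu,Li}.

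Let $k=\lfloor\sigma\rfloor$. For smooth data, each component of $R(y)^{-1}\partial_x^ky$ solves a scalar transport equation. Its speed is an eigenvalue of $A(y)$, and its right-hand side is a smooth function of $y,\dots,\partial_x^ky$ that vanishes at $0$. The characteristic flows are uniformly bi-Lipschitz. Gronwall's lemma therefore bounds the H\"older seminorm of $\partial_x^ky$ in $x$ by $C\|y_0\|_\sigma$. The regularity in $t$ follows from the equations, and general data are reached by mollification. Continuity in $C^1$ follows by interpolation.

The last assertion is the same result for $y_x+A(y)^{-1}y_t+A(y)^{-1}S(y)=0$.
\end{proof}

\end{document}
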